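# A Trichotomy for Distributed Control of Choice-Free Timed Discrete-Event Systems under Partial Observation and Bounded Communication Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a timed discrete-event system admits distributed control under partial observation and communication delay. The plants are *choice-free*: each component repeats a fixed cycle of events forever. Uncontrollable events have uncertain, positive and bounded durations, and may be unobservable. The specification is a strongly connected set of minimum and maximum time lags, and all numbers are written in unary. The agents share a clock and report their observable events to one another over links with positive, bounded delay.

We classify the problem for every such network. If receivers can recover the times of events and the delay bounds satisfy the triangle inequality, it is solvable in polynomial time. Every solvable instance then has an earliest solution, made of local preemptors with polynomially many counters, and no other communication protocol can guarantee earlier times. If times can be recovered but the triangle inequality fails, the problem is 2EXPTIME-complete. If one link has variable delay and no time stamps, it is undecidable.

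## I. Introduction

Supervisor localization [2] obtains distributed control by decomposing a global supervisor. Zhang and Cai [1] extended it to timed discrete-event systems (TDES) in the Brandin–Wonham framework [3], allowing both partial observation and communication delay. They add channel models to the plant, compute a relatively coobservable sublanguage [4], and decompose the result into local controllers and preemptors.

This leaves two questions. Relative coobservability is only sufficient, so an empty result does not show that distributed control is impossible. Can existence be decided, and a best solution found? The procedure also builds the product of all components and then subsets of its states. Can local preemptors be obtained without either step?

We answer these questions for nonterminating choice-free plants with strongly connected time-lag specifications, over networks with positive bounded delays. This class includes machines linked by finite buffers, with limits on waiting times. It excludes branching, such as the breakdowns treated in [1]. Our contributions are the following, with numbers in unary throughout.

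1) Suppose the links preserve event times and their delay bounds satisfy the triangle inequality. We give a necessary and sufficient test for solvability and construct one local preemptor per controlled event, all in polynomial time (Theorem 2). For every sequence of durations, each event occurs as early as any protocol can guarantee.

2) Every other network in the class is provably intractable. A violated triangle inequality makes the problem 2EXPTIME-complete (Theorem 3). One link that loses event times, as the channels of [1] do, makes it undecidable (Theorem 4).

The closest earlier work concerns temporal networks with uncertainty, which are finite plans. With one decision maker, controllability is decidable in polynomial time, even under partial [7] or delayed [8] observation. Our timers adapt the *waits* of Morris, Muscettola and Vidal [5]. Our three inference rules adapt those of Cairo, Hunsberger and Rizzi [6], and our bounds on hidden events follow [7]. For several agents, [9] gives a sufficient condition, and [10] proves NEXP-completeness when disjunctive constraints are allowed.

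Gonczarowski and Moses [11] characterize time-optimal coordinated responses to a single trigger. Zorzenon and Raisch [12] decide consistency of cyclic time-lag systems that have no uncertainty. The present problem has several decision makers, uncertainty and an infinite horizon together. The triangle inequality plays a role here like the one it plays for convexity in linear networked control [13].

On the negative side, Tripakis [14] proved undecidability for general plants under unbounded delay. For undecidability in distributed games with logical objectives, see [15], [16]. Our plants have no choices and our specifications no disjunctions, so the logic in our reductions must come from the network. We use signalling through control actions, as in Witsenhausen's example [17], and the failure of common knowledge under imprecise timing [18].

Sections II and III give the model and state the classification. Section IV develops the localization procedure, Section V treats the remaining networks, and Section VI concludes.

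## II. Preliminaries

A TDES [3] is given by an activity transition graph whose events $\sigma$ have time bounds $l_\sigma\le u_\sigma$, counted in ticks of a global clock. A component is *choice-free* if this graph is one cycle with distinct labels. The plant consists of choice-free components with disjoint event sets. Each event is of one of two kinds.

- A *controlled* event is prohibitible, forcible and observable, and has $u_\sigma=\infty$.
- An *uncontrolled* event has $1\le l_\sigma\le u_\sigma<\infty$ and may be unobservable. It follows its predecessor in the cycle after a number of ticks in $[l_\sigma,u_\sigma]$, chosen afresh by the plant each time.

Each cycle begins with a controlled event, and its lower bounds have a positive sum. Write $(\sigma,r)$ for the *occurrence* of $\sigma$ in *round* $r\ge0$.

A *lag* $(\sigma,\sigma',m,w)$, with $m,w\in\mathbb Z$, requires
$$\mathrm{time}(\sigma',r+m)\ \ge\ \mathrm{time}(\sigma,r)+w\qquad\text{whenever } r,\ r+m\ge0 .$$
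A negative $w$ expresses a deadline. A *specification* is a finite set of lags. It always includes the lags saying that each controlled event $\sigma$ comes at least $l_\sigma$ ticks after its predecessor, so only eligible events may be forced.

We assume that the specification is *strongly connected*: the lags, viewed as arcs between components, form a strongly connected graph. A finite buffer contributes arcs in both directions, one against underflow and one against overflow.

Each component belongs to an *agent*, and an agent may own any number of components. A *network* gives every ordered pair $i\ne j$ of agents a link with integer delay bounds
$$1\le d^-(i,j)\le d(i,j)<\infty .$$
Put $d(i,i)=0$, and let $D$ be the largest bound. Each observable event of $i$ produces a notification to $j$, which arrives after a delay within these bounds. On a *stamped* link the notification carries the time of the event; the time modulo $D+1$ is enough.

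A link is *exact* if it is stamped or has $d^-=d$. Otherwise it is *jittered*. Under *slowest delivery*, every message from $i$ to $j$ takes $d(i,j)$ ticks.

## III. Formulation of the Distributed Control Problem

The *view* of an agent at time $s$ consists of:

- the time $s$;
- its own observable uncontrolled events up to $s$ and its controlled events before $s$, with their times;
- the notifications received up to $s$, with their arrival times.

A *supervisor* maps each view to the set of the agent's controlled events to be forced before the next tick. Its other controlled events stay disabled.

*Distributed Control Problem: Find one supervisor per agent such that, for all durations and delays within their bounds, every occurrence is eventually executed and every lag holds.*

For comparison we also consider *protocols*. These are supervisors that may in addition send arbitrary messages over the links. Time bounds and the numbers in lags are written in unary.

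**Theorem 1.** *Fix a network as in Section II. Consider the Distributed Control Problem for choice-free plants and strongly connected specifications, with numbers in unary.*

(i) *If all links are exact and $d(i,k)\le d(i,j)+d(j,k)$ for all $i,j,k$, solvability is decidable in polynomial time.*

(ii) *If all links are exact and this inequality fails for some $i,j,k$, solvability is 2EXPTIME-complete.*

(iii) *If some link is jittered, solvability is undecidable.*

The three parts are proved as Theorems 2, 3 and 4.

## IV. Localization Procedure

In this section all links are exact. From Section IV-B on, $d$ also satisfies the triangle inequality.

### A. Jobs

We first put the problem in a normal form.

**Step (i).** If an observable uncontrolled event is followed by another uncontrolled event, insert a dummy controlled event between them. Tie it to the first by zero lags in both directions. Each cycle now splits into *jobs*: a controlled event followed by uncontrolled events, of which only the last can be observable. For an event $e$, let $L_e$ and $U_e$ be the sums of the lower and upper bounds after the start of its job, up to and including $e$. Both are zero for the start itself.

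**Step (ii).** A lag with $m=0$ inside one job depends only on the plant. If the time bounds allow it to fail, there is no solution. Otherwise delete it.

**Step (iii).** If a job has no observable uncontrolled event, its durations affect no view. Replace each of its events $e$ by the start of the job, at offset $U_e$ where $e$ is the source of a lag and $L_e$ where it is the target. Then replace the tail of the job by one fictitious observable event with bounds $(1,1)$.

These steps preserve the achievable times of the original controlled events, because the added events carry no new information.

From now on $e,f,g$ denote occurrences, and $a,b,x,y,z$ denote controlled occurrences. A job is named by its start $a$. It ends with an observable event after a duration $\omega_a\in[\ell_a,u_a]$, where $\ell_a\ge1$ and $u_a$ now denote its total bounds. We write $d(a,x)$ for the delay bound between the owners of $a$ and $x$.

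Let $e$ lie in job $a$, and put $q_e=u_a-U_e$. Given $\omega_a$, the least and greatest possible offsets of $e$ from $a$ are
$$\varphi^-_e(\omega_a)=\max(L_e,\ \omega_a-q_e),\qquad \varphi^+_e(\omega_a)=\min(U_e,\ \omega_a-\ell_a+L_e).$$
Given start times $t(a)$, write $e^\pm=t(a)+\varphi_e^\pm(\omega_a)$. In particular $a^\pm=t(a)$.

The *basic triples* are $(e,f,w)$ for every instance $\mathrm{time}(f)\ge\mathrm{time}(e)+w$ of a lag, together with $(a,e,L_e)$ and $(e,a,-U_e)$ for every $e$ in job $a$. Let $n$ be the number of events per round. Let $K$ bound $D$, all $u_a$, and all $|m|$ and $|w|$ in lags. Put $\Delta=4K$.

**Lemma 1.** *There is $H=O(nK)$, with $H>K$, such that whenever $f$ is at least $H$ rounds after $e$, some path of basic triples from $e$ to $f$ has weight greater than $2\Delta$.*

*Proof.* Moving forward from start to start within a component never loses weight, and gains at least 1 per round. Go from $e$ to the start of its job and then forward $(K+1)n$ rounds. Reach the component of $f$ by crossing at most $n$ lags. Each crossing changes the round by at most $K+1$ and loses at most $2K$. The path has now advanced between $0$ and $2(K+1)n$ rounds and has lost at most $(2n+1)K$. Move forward to $f$. Thus $H=2(K+1)n+(2n+1)K+2\Delta+2$ suffices. $\square$

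### B. Lags Forced by Delay

Fix a protocol that solves the problem, and use slowest delivery. Unobservable events enter no view. The time of $x$ is therefore a function $t_\omega(x)$ of the vector $\omega$ of job durations.

**Lemma 2.** *Let $\omega,\omega'$ differ only at $a$, and put $\theta=t_\omega(a)+\min(\omega_a,\omega'_a)$. Then $t_{\omega'}(a)=t_\omega(a)$, and for every $x$,*
$$\min\big(t_\omega(x),\ \theta+d(a,x)\big)=\min\big(t_{\omega'}(x),\ \theta+d(a,x)\big).$$

*Proof.* Let agent $k$ own $a$. We show by induction on $s$ that each agent $i$ has the same view in both runs at all times $s<\theta+d(k,i)$.

Its earlier decisions agree by induction. Its own completions up to $s$ therefore agree, since jobs last at least one tick and $a$ is not complete before $\theta$. A message arriving from $j$ at time $s$ was sent at the earlier time
$$s-d(j,i)<\theta+d(k,i)-d(j,i)\le\theta+d(k,j),$$
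so it is the same in both runs. Equal views give equal decisions, and both claims follow. $\square$

Call a triple $(e,f,w)$ *valid* if $f^-\ge e^++w$ for every $\omega$. We use three rules. In the last two, $e$ lies in job $a$ and $f$ lies in a different job $b$.

- **(R)** From $(e,f,w)$ and $(f,g,v)$ infer $(e,g,w+v)$.
- **(U)** From $(e,f,w)$ infer $\big(a,\ f,\ \min(\ell_a+d(a,b),\ U_e+w)\big)$.
- **(L)** From $(e,f,w)$ infer $(e,\ b,\ w-L_f)$, provided that
$$U_e+w+q_f+d(b,a)>0. \tag{1}$$

Rule (U) says that one must allow for a slow job until news of its completion can arrive. Rule (L) says that one must allow for a fast job if news of it would come too late.

**Lemma 3.** *The basic triples are valid, and the rules preserve validity. Moreover, a valid triple $(e,f,w)$ from job $a$ to a different job $b$ implies*
$$f^-\ \ge\ t_\omega(a)+\min\big(\omega_a+d(a,b),\ U_e+w\big). \tag{2}$$

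*Proof.* For fixed $\omega$, offsets in different jobs can be chosen independently. This proves validity for the lags, and the other basic triples are immediate. Rule (R) is sound because $f^+\ge f^-$.

For (2), let $\omega'$ be $\omega$ with $\omega'_a=u_a$. Validity at $\omega'$ gives
$$t_{\omega'}(b)+\varphi^-_f(\omega_b)\ge t_\omega(a)+U_e+w.$$
Lemma 2 gives $t_\omega(b)\ge\min\big(t_{\omega'}(b),\ t_\omega(a)+\omega_a+d(a,b)\big)$. Since $\varphi_f^-\ge0$, we obtain (2), and hence (U).

For (L), put $v=L_f+q_f\in[\ell_b,u_b]$. If $\omega_b\le v$, then $f^-=t_\omega(b)+L_f$ and we are done. Otherwise let $\omega'$ be $\omega$ with $\omega'_b=v$. We claim that
$$t_{\omega'}(a)<t_{\omega'}(b)+v+d(b,a).$$
Suppose not. Then $b$ starts before $a$, so by Lemma 2 raising the duration of $a$ to $u_a$ changes neither start. Validity then gives $t_{\omega'}(a)+U_e+w\le t_{\omega'}(b)+L_f$. Together with the supposition, this contradicts (1).

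By the claim and Lemma 2, the start times of $a$ and $b$ are the same under $\omega$ and $\omega'$. The required inequality holds at $\omega'$, and therefore at $\omega$. $\square$

A triple $(e,f,w)$ is *short* if $|w|\le2\Delta$ and the rounds of $e$ and $f$ differ by less than $H$. Let $\mathcal S$ be the set of triples derivable from the basic ones using only short triples. We apply two tests to it.

- **(T1)** Every $(e,f,w)\in\mathcal S$ inside one job $a$ satisfies $w\le\varphi^-_f(v)-\varphi^+_e(v)$ for all $v\in[\ell_a,u_a]$.
- **(T2)** There are reals $\lambda$ and $\tau_\sigma$ such that $T(\sigma,r)=\tau_\sigma+\lambda r$ satisfies $T(f)\ge T(e)+w$ for all $(e,f,w)\in\mathcal S$, and $T(e)=T(a)+U_e$ for all $e$ in job $a$.

Call the triples of $\mathcal S$ with $|w|\le\Delta$ *arcs*. Let $W(e,f)$ be the greatest weight of a nonempty path of arcs from $e$ to $f$, or $-\infty$ if there is none. Under (T2) we have $W(e,f)\le T(f)-T(e)$ and $\lambda\ge1$. The next lemma shows that nothing is lost by keeping only short triples.

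**Lemma 4.** *Assume (T1) and (T2).*

(a) *A finite $W(e,f)$ is attained by a path that stays within $H$ rounds of the interval spanned by $e$ and $f$. If $|W(e,f)|\le2\Delta$, then $(e,f,W(e,f))\in\mathcal S$.*

(b) *The triples $(e,f,W(e,f))$ with finite weight satisfy (T1). Every triple $(e',f',w')$ inferred from them by one rule has $w'\le W(e',f')$.*

Its proof follows that of Theorem 2.

### C. Local Preemptors

Assume that both tests pass. With $e$ ranging over job $a$, and $y,z$ over all controlled occurrences, define
$$M(a,x)=\max_e\big(U_e+W(e,x)\big),\qquad \rho(x)=\max_yW(y,x),$$
$$F_{a,x}(v)=\max\Big\{\max_e\big(\varphi_e^+(v)+W(e,x)\big),\ \ \max_z\big(\min(v+d(a,z),\,M(a,z))+W(z,x)\big)\Big\}.$$
The terms indexed by $z$ make $x$ allow for the waiting that another, possibly more distant, agent must do.

Write $a\prec x$ if $M(a,x)\ge\ell_a+d(a,x)$. We have
$$\min\big(v+d(a,x),\,M(a,x)\big)\le F_{a,x}(v)\le M(a,x), \tag{3}$$
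$$F_{a,x}(v)+W(x,y)\le F_{a,y}(v), \tag{4}$$
$$a\not\prec x\ \Longrightarrow\ M(a,x)\le W(a,x). \tag{5}$$
Here (3) and (4) follow from $W(x,x)=0$ and concatenation of paths. For $x\neq a$, (5) is rule (U). For $x=a$, it follows from the general bound $M(a,x)\le T(x)-T(a)$.

The same bound shows that $a\prec x$ implies $T(a)\le T(x)-1$. Only finitely many occurrences have $T$ below a given value, so the following recursion is well founded:
$$t(x)=\max\Big\{\rho(x),\ \max_{a\prec x}\big(t(a)+F_{a,x}(\omega_a)\big)\Big\}. \tag{6}$$

The *local preemptor* for a controlled event treats its occurrences $x$ in order. It holds each notification until the time at which slowest delivery would have brought it. It keeps a timer for every $a\prec x$ that is fewer than $2H$ rounds before $x$. This timer has *expired* at time $s$ if either

- the completion of $a$ is known and $s\ge t(a)+F_{a,x}(\omega_a)$, or
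- the start of $a$ is known and $s\ge t(a)+M(a,x)$.

The preemptor forces $x$ as soon as all these timers have expired. In the first $H$ rounds it also waits until $s\ge\rho(x)$. It keeps $x$ disabled until then, so it also serves as the local controller.

### D. Main Result

**Theorem 2.** *Let all links be exact and let $d$ satisfy the triangle inequality. For a choice-free plant and a strongly connected specification in normal form, the following are equivalent:*

(a) *the Distributed Control Problem is solvable;*

(b) *it is solvable by a protocol;*

(c) *(T1) and (T2) hold.*

*The tests and the preemptors are computable in time polynomial in $n$ and $K$. When the tests pass, the preemptors solve the problem, and each uses $O(n^2K)$ counters of polynomial range. Whatever the delays, they execute $x$ at time $t(x)$. Every solving protocol satisfies $t_\omega(x)\ge t(x)$ under slowest delivery, for all $\omega$ and $x$.*

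*Remark 1.* If the designer may choose the messages, Theorem 2 applies to every network of Section II. Replace $d$ by its shortest-path closure. Lemma 2 holds for this closure by the same proof, and forwarding stamped notifications along shortest routes attains it.

*Proof of Theorem 2.* Clearly (a) implies (b).

**Necessity of the tests.** Assume (b). By Lemma 3 every triple of $\mathcal S$ is valid, which gives (T1).

For (T2), take the run in which all durations are maximal. Form a finite graph on event names. Give it an edge with round shift $m$ and weight $w$ for each shift class of $\mathcal S$, and an edge from $a$ to $e$ with shift $0$ and weight $U_e$ for each $e$ in job $a$. The run satisfies all these edges in all sufficiently late rounds.

By strong connectivity, $\lambda=\liminf_r\mathrm{time}(\sigma,r)/r$ is independent of $\sigma$. A circuit through $\sigma$ with total shift $m$ and weight $w$ gives
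$$\mathrm{time}(\sigma,r+m)\ge\mathrm{time}(\sigma,r)+w\qquad\text{for large } r.$$
If $\lambda$ is finite, iterating this gives $w\le\lambda m$, whatever the sign of $m$. If $\lambda=\infty$, no circuit has $m<0$, and a sufficiently large real can replace $\lambda$. The weights $w-\lambda m$ thus have no positive circuit, and longest-path potentials supply the $\tau_\sigma$.

Now assume (c) and fix $\omega$. We show that the schedule (6) satisfies $f^-\ge e^++W(e,f)$ for all $e,f$. This implies every lag. We use Lemma 4(b) throughout and ignore terms equal to $-\infty$.

**Controlled targets.** We first prove $t(y)\ge t(x)+W(x,y)$ for all $y$, by induction on $T(x)$. If $t(x)=\rho(x)$, use $\rho(y)\ge\rho(x)+W(x,y)$. Otherwise, by (4), some $a\prec x$ has
$$t(x)+W(x,y)\le t(a)+F_{a,y}(\omega_a).$$
If $a\prec y$, the right side is at most $t(y)$ by (6). If not, it is at most $t(a)+W(a,y)\le t(y)$, by (3), (5) and induction.

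The same two cases now give
$$t(y)\ge t(a)+F_{a,y}(\omega_a)\qquad\text{for all } a,y. \tag{7}$$
In particular $t(y)\ge e^++W(e,y)$ for every $e$.

**Arbitrary targets.** Fix $f$ in job $b$. Call $e$ *settled* if it lies in job $b$, or if (1) holds with $w=W(e,f)$. A settled $e$ satisfies
$$e^++W(e,f)\le f^-. \tag{8}$$
Inside job $b$ this is (T1). Outside it, (L) and (7) give $e^++W(e,f)\le t(b)+L_f\le f^-$.

For an unsettled $e$ in job $a$, the failure of (1) and rule (U) give
$$U_e+W(e,f)\le-q_f-d(b,a)\qquad\text{and}\qquad U_e+W(e,f)\le W(a,f). \tag{9}$$
So if (8) holds for the start of a job, it holds for the whole job. It remains to prove (8) for each controlled $x$. We use induction on $T(x)$.

Suppose $t(x)=\rho(x)=W(y,x)$. Then $t(x)+W(x,f)\le W(y,f)$. If $y$ is settled, this is at most $f^-$ because $t(y)\ge0$. Otherwise it is at most $0\le f^-$, by (9).

Suppose instead that $t(x)=t(a)+F_{a,x}(\omega_a)$ with $a\prec x$. If $F_{a,x}$ is attained at some $e$ in job $a$, then $t(x)+W(x,f)\le e^++W(e,f)\le f^-$ by induction. Otherwise it is attained at some $z$. It then suffices to prove
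$$s+W(z,f)\le f^-,\qquad\text{where } s=t(a)+\min\big(\omega_a+d(a,z),\,M(a,z)\big).$$
By (3) and (7), $s\le t(z)$, so we may assume that $z$ is unsettled. There are two cases.

(i) $t(a)+\omega_a+d(a,b)\le t(b)+\omega_b$. This includes the case $a=b$. By (9) and the triangle inequality,
$$s+W(z,f)\ \le\ t(a)+\omega_a+d(a,z)-d(b,z)-q_f\ \le\ t(b)+\omega_b-q_f\ \le\ f^-.$$

(ii) Otherwise $t(b)<t(a)+\omega_a+d(a,b)$. Then (3) and (7) give $t(b)\ge t(a)+M(a,b)$. Choose $e$ in job $a$ attaining $M(a,z)$, so that
$$s+W(z,f)\le t(a)+U_e+W(e,f).$$
If $e$ is settled, (L) bounds the right side by $t(a)+M(a,b)+L_f\le t(b)+L_f\le f^-$. If it is unsettled, (9) bounds the right side by $t(a)+W(a,f)$, which is at most $f^-$ by induction.

This proves (8) for all $e$ and $f$.

**Only recent jobs matter.** In the definition of $F_{a,x}$ we may restrict $z$ to lie fewer than $H$ rounds from $a$. Indeed, any other $z$ has $\min(v+d(a,z),M(a,z))\le W(a,z)$. This follows from Lemma 1 if $z$ is later, and from (5) if it is earlier. Its term is then at most $W(a,x)$, the term for $e=a$.

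Suppose the maximum in (6) is attained by a term that the preemptor omits. We claim that
$$t(x)=e^++W(e,x)\quad\text{for some $e$ with } W(e,x)>2\Delta.$$
For a job $a$ at least $2H$ rounds back, take the $e$ or $z$ attaining $F_{a,x}$, and apply (3), (7) and Lemma 1. For $\rho(x)=W(y,x)$ with $x$ in round $H$ or later, Lemma 1 gives $\rho(x)>2\Delta$. Also (7) forces $t(y)=0$, so take $e=y$.

On a longest path from $e$ to $x$, let $g$ be the last vertex with $W(g,x)>\Delta$, and let $b$ be its job. Then $W(g,x)\le2\Delta$, so $b$ is fewer than $H$ rounds from $x$. Also $b\prec x$, since $M(b,x)>\Delta$. By (8),
$$t(x)\le g^++W(g,x)\le t(b)+F_{b,x}(\omega_b).$$
A retained term therefore attains the maximum too.

**Implementation.** A timer cannot expire before $t(a)+F_{a,x}(\omega_a)$, since $F_{a,x}\le M(a,x)$. If $F_{a,x}(\omega_a)\ge\omega_a+d(a,x)$, the completion of $a$ is known by that time. Otherwise (3) gives $F_{a,x}(\omega_a)=M(a,x)>d(a,x)$, so the start of $a$ is known. The timer thus expires exactly at that time. By induction on $T$, the preemptors realize (6). Each $t(x)$ is finite, so (a) holds.

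**Optimality.** By Lemma 3, including (2), any solving protocol satisfies $t_\omega(x)\ge\rho(x)$ and $t_\omega(x)\ge t_\omega(a)+F_{a,x}(\omega_a)$. Induction in (6) gives $t_\omega(x)\ge t(x)$.

**Complexity.** The set $\mathcal S$ is closed under shifts to later rounds. It is therefore described by the first round in which each of the $O(n^2H\Delta)$ shift classes appears. Start from the basic triples, and apply a rule whenever it lowers one of these numbers. A number that becomes finite exceeds the current largest finite one by at most $H$. Hence there are polynomially many updates. Test (T1) is a direct check, and (T2) is a linear program.

By Lemma 4(a), each required value of $W$ is a longest path in a window of $O(H)$ rounds. These values are polynomially bounded, and become shift-invariant after polynomially many rounds. For $\rho(x)$ in the first $H$ rounds, only $y$ in the first $2H$ rounds matter.

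While $x$ is pending, no event $H$ or more rounds after it has occurred, by Lemma 1. A preemptor therefore stores a capped age and a duration for $O(nH)$ jobs, together with capped counters for the initial rounds. $\square$

*Proof of Lemma 4.* (a) There are no positive circuits. By Lemma 1, $W(e,f)>2\Delta$ if $f$ is at least $H$ rounds after $e$, and $W(e,f)<-2\Delta$ if it is at least $H$ rounds before.

Take a longest path from $e$ to $f$ with the fewest arcs. Its subpaths are also longest. If two consecutive weights had a nonpositive product, their sum would lie in $[-\Delta,\Delta]$, and (R) would merge them into one arc. So the path is a single arc, or all its weights have the same strict sign.

For each interior vertex $g$, both $W(e,g)$ and $W(g,f)$ have that sign. This confines $g$ to the stated window. If $|W(e,f)|\le2\Delta$, every prefix gives a short triple, and repeated use of (R) puts $(e,f,W(e,f))$ in $\mathcal S$.

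(b) Rule (R) is concatenation. Inside one job, (T2) gives $W(e,f)\le K$. So either (a) applies, or $W(e,f)<-2\Delta$ and (T1) is trivial. Now let $w=W(e,f)$, with $e$ and $f$ in different jobs $a$ and $b$.

Consider (U). If $w>2\Delta$, then $W(a,f)\ge w>\ell_a+d(a,b)$. If $-\Delta\le w\le2\Delta$, the conclusion is an arc, by (a). If $w<-\Delta$, let $g$ be the first vertex on a longest path at which the accumulated weight falls below $-U_e$. Then $U_e+W(e,g)\in[-\Delta,0)$. It follows that $W(a,g)\ge U_e+W(e,g)$. This is trivial if $g$ lies in job $a$, and follows from (a) and (U) otherwise. Append the rest of the path.

Consider (L). Condition (1) gives $w>-3K$. If $w\le\Delta$, the conclusion is an arc. Otherwise let $g$ be the last vertex on a longest path from which the remaining weight exceeds $L_f$. Then $W(g,f)-L_f\in(0,\Delta]$. By (T1) at $v=\ell_b$, the vertex $g$ is outside job $b$. So (a) and (L) give the arc $(g,b,W(g,f)-L_f)$. Prepend the path from $e$ to $g$. $\square$

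### E. Case Study: Timed Workcell

Take the workcell of [1] without breakdowns. Machine $\mathbf{M}i$ starts with $\alpha_i$ and finishes with $\beta_i$. Give $\beta_1$ the bounds $(1,u)$ and $\beta_2$ the bounds $(1,1)$. Let both links be exact, with bound $d$. The buffer has one slot, and a workpiece may stay in it for at most $w\ge0$ ticks:
$$\beta_1(r)\le\alpha_2(r)\le\beta_1(r)+w,\qquad \beta_1(r+1)\ge\alpha_2(r)+1 .$$

If $w<d$, rule (L) gives $\alpha_1(r)\ge\alpha_2(r)-w-1$. Then (R) and (T1) require $w\ge u-1$. So $w\ge\min(d,u-1)$ is necessary. It is also sufficient, by the rule
$$\alpha_2(r)=\alpha_1(r+1)=\min\big(\beta_1(r)+d,\ \alpha_1(r)+u\big),\qquad\alpha_1(0)=0 .$$
This is the earliest solution, by (2) and by (L) applied to the overflow constraint. Although $\mathbf{M1}$ sees its own completion at once, it must wait exactly as long as $\mathbf{M2}$ does.

## V. Distributed Control over the Remaining Networks

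### A. Bits and Clause Tests

In both reductions all events are observable, and all numerical constants depend only on the network.

A reference component has one controlled event $o$, which lags force to recur with a fixed period. Every other occurrence in round $r$ follows $(o,r)$, and every component is tied to $o$ by lags in both directions. The specification is thus strongly connected. Nothing precedes $(o,0)$, so its time is the same in all runs. We count time from there.

A *bit at time $s$* is an event that occurs at $s$, for value 0, or at $s+1$, for value 1. There are two kinds.

- A *control bit* is a component with one controlled event, confined to these two times. Its owner decides its value at $s$.
- A *plant bit* is a controlled event fixed at $s-1$, followed by an uncontrolled event with bounds $(1,2)$. Its owner knows its value at $s$.

An inequality $v\le v'$ between two bits is a lag.

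Let $\Phi$ be a condition on bits, given by a Boolean circuit. Introduce *auxiliary* control bits for its gates and for the complement of every variable. Define each complement $\bar v$ by the clauses $v\vee\bar v$ and $\neg v\vee\neg\bar v$. This yields a set of clauses, each purely positive or purely negative, which the auxiliary bits can satisfy exactly when $\Phi$ holds.

The *test* of $\Phi$ comes after all these bits and involves two agents $j$ and $k$. For each clause $C$ it has, in order of time, a plant bit $z_C$, control bits $p_{C,v}$ of $j$ for the variables $v$ of $C$, and a control bit $y_C$ of $k$. It requires $y_C=z_C$, and
$$p_{C,v}\le z_C,\quad p_{C,v}\le v\quad(C\text{ positive}),\qquad p_{C,v}\ge z_C,\quad p_{C,v}\ge v\quad(C\text{ negative}).$$
Let $z^0$ be 0 on the positive clauses and 1 on the negative ones.

**Lemma 5.** (a) *If all clauses hold, $j$ knows their variables and $z$, and $k$ knows $p$, then the agents can pass the test.*

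(b) *If some clause fails, and the view of $k$ when it chooses $y$ depends on $z$ only through $p$, then the test fails for some $z$.*

*Proof.* (a) For positive $C$, take $p_{C,v}=z_C\wedge v$ and $y_C=\bigvee_vp_{C,v}$. Negative clauses are dual.

(b) Let $C$ fail. Compare $z^0$ with the vector obtained by flipping $z_C$. The constraints force the same $p$ in both cases, but different values of $y_C$. $\square$

### B. Exact Links without the Triangle Inequality

**Theorem 3.** *Fix a network whose links are all exact, with $d(i,k)>d(i,j)+d(j,k)$ for some $i,j,k$. Solvability of the problem of Section III is 2EXPTIME-complete.*

*Proof.* **Upper bound.** Use the normal form of Section IV-A. Receivers can hold notifications, so we may assume slowest delivery. By Lemma 1, a correct run finishes round $r$ before any event of round $r+H$ occurs. An automaton with exponentially many states can therefore track the plant and detect violations. It stores the capped ages of the occurrences in $O(H)$ rounds, and rejects when a lag or this bound on rounds is violated. Add to its state the observable events of the last $D$ ticks.

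We now use the common-information method [19]. At time $s$, all agents know the observable events up to $s-D$. A coordinator with this knowledge chooses, for each agent, a map from the recent part of its view to its decision. Strategies of the coordinator correspond exactly to tuples of supervisors.

The coordinator must avoid rejection and see controlled events infinitely often. By the bound on rounds, every occurrence is then executed. Its game has exponentially many states and doubly exponentially many actions. The subset construction [20] turns it into a perfect-information Büchi game of doubly exponential size, which is solvable in time polynomial in that size.

**Lower bound.** Alternating exponential space equals 2EXPTIME [21]. Take an alternating machine with binary branching that uses $2^\nu$ cells, with $\nu$ polynomial in its input. Assume that it never visits the end cells, halts on every branch, and then repeats its configuration. A cell's content includes the head and state if they are there. Addresses are taken modulo $2^\nu$.

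Use period $D+3$. At the first tick of each period, $k$ has two plant bits, *reset* and *universal move*, and one control bit, *existential move*. These define a configuration $c_s$ for each tick $s$. It starts as the initial configuration and is constant during a period. At the end of the period it returns to the initial configuration if reset is 1. Otherwise it advances by the appropriate move.

Staggered copies of components provide the following bits at every tick $s$:

- agent $i$ has plant bits forming an address $\xi_s$, and control bits forming three cell contents $A_s[-1],A_s[0],A_s[1]$;
- agent $k$ has plant bits forming an address $\eta_s$, and control bits forming one cell content $B_s$.

Let $\Phi_s$ be the conjunction of three conditions.

1. If $\eta_s=\xi_s+\epsilon$ with $\epsilon\in\{-1,0,1\}$, then $B_s=A_s[\epsilon]$.
2. If $\eta_{s+1}=\xi_s$, then $B_{s+1}$ is the next content of cell $\xi_s$. Inside a period this is $A_s[0]$. At the end of a period it is the initial content on a reset, and otherwise is computed from $A_s$ and the move.
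3. $B_s$ does not contain a rejecting state.

Agent $k$ owns the auxiliary bits, placed late enough for it to know the inputs of $\Phi_s$. The test of $\Phi_s$ starts at a time $s'$, a fixed number of ticks after $s$, when $j$ knows all these bits. The bits $z$ belong to $i$ and are at $s'$. The bits $p$ are at $s'+d(i,j)$, and the bits $y$ are at $s''=s'+d(i,j)+d(j,k)$. Agent $j$ owns only the bits $p$, and agents other than $i,j,k$ own nothing. The instance has polynomial size.

Suppose the machine accepts. Agent $k$ follows a winning strategy. Both $i$ and $k$ know $c_s$ at time $s$ and report its cells truthfully. By Lemma 5(a), this is a solution.

Conversely, take a solution and use slowest delivery. Consider two runs that differ only in the plant's choice of $z$ at $s'$, and that have the same $p$ in that test. Up to time $s''$, agent $k$ hears only of events of $i$ before $s'$, since $s''<s'+d(i,k)$. It hears of events of $j$ only up to $s'+d(i,j)$. By induction on time these events are the same in both runs: $j$ first learns of $z$ at $s'+d(i,j)$, and its only free decision then is $p$. By Lemma 5(b), every $\Phi_s$ holds in every run.

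Consider the runs whose first reset bit is 1 and whose other reset bits are 0. We show by induction that from the second period on, in all these runs,
$$B_s=c_s[\eta_s],\qquad A_s[\epsilon]=c_s[\xi_s+\epsilon].$$

For $B_{s+1}$, change $\xi_s$ to $\eta_{s+1}$. This does not change $c_{s+1}$. Nor does it change the view of $k$ at $s+1$, since every route from $i$ to $k$ takes at least two ticks. Condition 2 in the changed run gives the claim. At the first step it uses the reset, and afterwards the claim for $A_s$.

For $A_s[\epsilon]$, change $\eta_s$ to $\xi_s+\epsilon$. This changes neither $c_s$ nor the view of $i$ at $s$. Condition 1 and the claim for $B_s$ give the result.

The plant may choose $\eta_s$ to be the head position, so by condition 3 no $c_s$ is rejecting. With all addresses fixed, the moves of $k$ therefore form a winning existential strategy. $\square$

### C. A Jittered Link

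**Theorem 4.** *Fix a network with a jittered link. Solvability of the problem of Section III is undecidable, and so is solvability by finite-state supervisors.*

*Proof.* We use the theorem of Gurevich and Koryakov [22]. It states that no algorithm separates the finite sets of Wang tiles that tile the plane periodically from those that do not tile it at all.

**Signals.** Let the link from $j$ to $k$ be jittered, with bounds $d^-<d$, and put $h=d-d^-$. The network can hide any bit of $j$ at time $s$ by delivering its notification at $s+d^-+1$.

Given earlier bits $\alpha,\beta$, a *signal* is a controlled event of $j$ at time $s+\chi$, constrained by
$$\alpha\le\chi\le h+\beta .$$
Read the pairs $(\alpha,\beta)=(0,0),(1,1),(1,0)$ as the symbols $0,1,\star$.

If $\alpha=\beta$, agent $j$ can convey this value by choosing $\chi=(h+1)\alpha$. The notification then arrives by $s+d$ exactly when the value is 0. If $\alpha\ne\beta$, the choice $\chi=1$ is allowed.

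Conversely, whatever $j$ does, the network can deliver the notification at $s+d+\gamma$. Here $\gamma$ is the symbol if that is 0 or 1. For $\star$, the network may *resolve* it to either $\gamma=0$ or $\gamma=1$, since $1\le\chi\le h$.

To *send* a bit over a jittered link, add a signal with $\alpha$ and $\beta$ both equal to that bit. Over an exact link nothing is added.

**The instance.** Given a tile set, take four copies of each tile, labelled by the elements of $(\mathbb Z/2)^2$. Each round has the following stages, spaced so that all notifications of one stage arrive before the next.

1. Plant bits of $j$ form three pairs $(\alpha,\beta)$, one on each of three *tracks*.
2. Agent $j$ executes a signal for each pair.
3. At one common time, $k$ outputs a labelled tile or a blank, and $j$ outputs two labelled tiles $\theta_0,\theta_1$ and an automaton state. All of these are control bits.
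4. The output of $k$ is sent to $j$.
5. Agent $j$ sets the auxiliary bits of the condition $\Phi$ below.
6. The condition $\Phi$ is tested in further stages. The bits $z$ belong to $j$, and the bits $p$ are sent to $k$.

A round with 1 on track 3 is a *query*. The block of rounds strictly between consecutive queries is *well formed* if:

- track 3 is all 0;
- each of tracks 1 and 2 consists of 1s, then possibly one $\star$, then 0s;
- there is at most one $\star$ in total.

Let $a$ and $b$ be the numbers of 1s on tracks 1 and 2. A finite automaton, reset by each query, tracks well-formedness, the parities of $a$ and $b$, and the track of the $\star$.

The condition $\Phi$ requires that $j$ update this automaton correctly from its previous output, and that $k$ output a blank when track 3 is 0. At a query that ends a well-formed block, it also requires:

- $\theta_0$ has label $(a,b)$, and the output of $k$ is $\theta_0$ or $\theta_1$;
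- with no $\star$, $\theta_1=\theta_0$;
- with $\star$ on track 1, $\theta_1$ has label $(a+1,b)$ and fits to the right of $\theta_0$;
- with $\star$ on track 2, $\theta_1$ has label $(a,b+1)$ and fits above $\theta_0$.

**A tiling gives a solution.** Agent $k$ counts the 1s it reads on tracks 1 and 2 between consecutive 1s read on track 3. On reading such a 1, it outputs the tile at the counted position. Otherwise it outputs a blank. Agent $j$ outputs the tile at $(a,b)$ and the appropriate neighbour. In round 0 the lags to the previous round are absent, and $j$ acts as if the current block were ill formed. Then $\Phi$ always holds, and Lemma 5(a) applies. For a periodic tiling, these supervisors are finite-state.

**A solution gives a tiling.** Call a run *quiet* if $z=z^0$ in every round, all bits on jittered links are hidden, and signals are delivered as described above. All other notifications take the slowest delivery.

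Changing $z$ in one round of such a run affects the view of $k$ in that test only through $p$. By Lemma 5(b), $\Phi$ holds from round 1 on in every quiet run. Moreover $z^0$ forces $p$. The view of $k$ in a quiet run therefore depends only on the resolved symbols.

Fix $N$. Consider the quiet runs made of two queries, a well-formed block of length $N$, and another query, with 0 on tracks 1 and 2 in the query rounds. For $0\le a,b\le N$, let $g(a,b)$ be the output of $k$ at the last query when the resolved tracks are $1^a0^{N-a}$ and $1^b0^{N-b}$. The runs without $\star$ show that $g(a,b)$ is a tile with label $(a,b)$.

Now put $1^a{\star}\,0^{N-a-1}$ on track 1, and compare its two resolutions. Agent $k$ outputs only blanks during the block, and its test answers equal $z^0$. So $j$ has the same view in both runs when it chooses $\theta_0,\theta_1$. Both $g(a,b)$ and $g(a+1,b)$ belong to this pair. Their labels force $g(a,b)=\theta_0$ and $g(a+1,b)=\theta_1$, so these tiles fit horizontally. Track 2 gives the vertical condition.

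Thus $g$ tiles a square of side $N+1$. Since $N$ is arbitrary, compactness gives a tiling of the plane.

An algorithm for either problem in the theorem would therefore separate the two classes of tile sets. $\square$

*Remark 2.* The channels of [1] also return an acknowledgement, itself with variable delay. This does not affect the proof. The two resolutions of $\star$ arrive one tick apart, so their acknowledgements can be delivered at the same time.

## VI. Conclusions

We have classified distributed control of cyclic choice-free TDES, with strongly connected time-lag specifications and unary data, over all networks whose links have positive bounded delay. With exact links and the triangle inequality, the earliest solution is computed and localized in polynomial time. With exact links alone, the problem is 2EXPTIME-complete. With a jittered link, it is undecidable. A designer who can stamp and forward notifications can always reach the first case.

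We have not treated plants with choice, or links with zero or unbounded delay. We also leave open whether the first case remains polynomial when the numbers are written in binary.
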